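# Multiprocessor Speed Scaling with Precedence Constraints and Deadlines: The Price of Non-Preemption and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the non-preemptive scheduling of $n$ jobs with precedence constraints, release dates and individual deadlines on $m$ speed scalable processors. A processor at speed $s$ draws power $s^\alpha$, for a constant $\alpha>1$, and the objective is the total energy. Let $\beta=\alpha/(\alpha-1)$.

For every fixed $m$, we prove that forbidding preemption multiplies the optimal energy by $\Theta(n^{1/(\beta^m-1)})$ in the worst case. The previous upper bound, for independent jobs, was $O(n^{(\alpha-1)/m})$. The proof yields a deterministic approximation algorithm whose ratio is $O(n^{1/(\beta^m-1)})$ for fixed $m$, and $(\log n)^{\alpha-1+o(1)}$ as soon as $m\ge\log_\beta\log n$.

We also show that the constant ratio known for a common time window [Bampis et al., SPAA 2014] does not extend to individual windows. For every fixed $m$, including $m=1$, there is no constant approximation unless P = NP, and no $(\log n)^{\alpha-1-\varepsilon}$-approximation unless NP has quasi-polynomial time algorithms.

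**Categories and Subject Descriptors**

F.2.2 [Analysis of algorithms and problem complexity]: Sequencing and scheduling

**Keywords**

Speed scaling; Precedence constraints; Preemption; Hardness of approximation

## 1. INTRODUCTION

A processor can save energy by working slowly whenever its timing requirements allow it. Yao et al. [16] modeled this trade-off with jobs that have an amount of work, a release date and a deadline. The processor draws power $s^\alpha$ at speed $s$, and all deadlines must be met with as little energy as possible. Their jobs are independent and may be interrupted freely. The tasks of a parallel program often have neither property.

Pruhs et al. [14] studied precedence constraints in this setting, minimizing the makespan under an energy budget. Bampis, Letsios and Lucarelli [4] improved their polylogarithmic ratio to $2-\frac1m$, and to $2$ with release dates. When all jobs share one time window, this amounts to a ratio of $(2-\frac1m)^{\alpha-1}$ for the energy. The method of [4] chooses the processing times by convex programming and passes them to an algorithm for the fixed-speed problem. Its authors asked how far the method extends, and how much difficulty energy adds to a scheduling problem.

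Individual deadlines without preemption have been studied for independent jobs. Antoniadis and Huang [1] gave a constant ratio for one processor. For several processors, the ratios in [5, 9] depend on the quotient of the largest and the smallest work. Bampis et al. [3] start from a preemptive schedule. They lose a factor $O(n^{(\alpha-1)/m})$ for fixed $m$, and they show that a loss of $\Omega(n^{\alpha-1})$ is unavoidable for $m=1$. In the fixed-speed setting, a constant speedup is known to handle precedence constraints when preemption is allowed [13], and non-preemptive independent jobs on one processor [6].

We consider the problem that contains both lines of work: non-preemptive jobs with precedence constraints, release dates and deadlines. We know of no earlier approximation guarantee for it. With $\beta=\alpha/(\alpha-1)$, our results are as follows.

- **The price of non-preemption.** For every fixed $m$, the worst-case ratio between the non-preemptive and the preemptive optimum is $\Theta(n^{1/(\beta^m-1)})$. For $\alpha=2$, the exponent $1/m$ of [3] thus becomes $1/(2^m-1)$. For $\log_\beta\log n\le m\le\sqrt n$, the ratio is $(\log n)^{\alpha-1\pm o(1)}$.

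- **An algorithm.** A deterministic polynomial time algorithm has ratio $O(n^{1/(\beta^m-1)})$ for fixed $m$, and $(\log n)^{\alpha-1+o(1)}$ for all $m\ge\log_\beta\log n$.

- **Hardness.** For every fixed $m\ge1$, every constant ratio is NP-hard to achieve. The ratio $(\log n)^{\alpha-1-\varepsilon}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{QP}$, where QP denotes deterministic quasi-polynomial time. On one processor the same holds for weighted flow time plus energy.

- **A separation from the fixed-speed problem.** Multiplying all speeds by $\rho$ multiplies the energy by $\rho^{\alpha-1}$. Our ratio for $m\ge\log_\beta\log n$ therefore corresponds to a speed factor of $(\log n)^{1+o(1)}$. Under the same condition on $m$, the least constant speed that meets all deadlines cannot be approximated within $(\log n)^{2-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{QP}$. In this sense, speed scaling makes the problem easier.

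The hardness for energy concerns fixed $m$, whereas the polylogarithmic ratio needs $m$ to grow. So these two results do not determine the best approximation ratio for any one value of $m$.

**Organization of the Paper.**

Section 2 gives the algorithm, and Section 3 the matching lower bounds on the price of non-preemption. Section 4 proves the hardness results, with the fixed-speed problem in Section 4.1. Section 5 lists open questions.

## 2. PRECEDENCE CONSTRAINTS AND DEADLINES

**Problem Statement and Notation.**

An instance of $\mathrm{DPREC}_S$ has $m$ identical processors and $n$ jobs. Job $j$ has work $w_j>0$ and a window $[r_j,d_j]$. A directed acyclic graph with arc set $A$ is given on the jobs, and an arc $(j,k)$ forbids $k$ to start before $j$ completes. Each job must run inside its window, on one processor and without interruption.

By convexity, a job processed for total time $x_j$ consumes energy at least $w_j^\alpha/x_j^{\alpha-1}$, with equality at constant speed. We minimize the total energy. A *preemptive* schedule obeys the same constraints, except that a job may be interrupted and resumed on any processor.

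The exponent $\alpha>1$ is a constant, rational whenever running times are discussed, and hidden constants may depend on it. Logarithms are binary unless a base is shown, and $n\ge4$. We often use the identities $(\alpha-1)\beta=\alpha$ and $(\alpha-1)(\beta-1)=1$.

We first raise each release date to the largest one among the job and its ancestors. Likewise, we lower each deadline to the smallest one among the job and its descendants. This preserves the feasible schedules. If some window no longer has positive length, the instance is infeasible.

**Algorithm's Ingredients.**

The first ingredient is the convex program of [4], with a load constraint for every time interval. We call it $CP$.

$$\min\ \sum_j \frac{w_j^\alpha}{x_j^{\alpha-1}}$$

$$\sum_{j:\,[r_j,d_j]\subseteq[a,b]}x_j\le m(b-a)\qquad a<b \tag{1}$$

$$r_j+x_j\le y_j\le d_j,\quad x_j>0\qquad\text{for all } j \tag{2}$$

$$y_j+x_k\le y_k\qquad (j,k)\in A \tag{3}$$

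It suffices to impose (1) when $a$ is a release date and $b$ is a deadline. The processing times and completion times of any preemptive schedule are feasible for $CP$, so its value is at most the preemptive optimum.

If $\delta$ is the length of the shortest window, then $x_j=\delta/n$ extends to a feasible solution. This bounds the optimal $x_j$ from below by numbers of polynomial bit length. Interpolating each term of the objective linearly between powers of two then gives a linear program of polynomial size, which solves $CP$ within a constant factor.

A job is *available* if it is released, it is unfinished, and all its predecessors are complete. The preemptive rule EDF always runs up to $m$ available jobs with the earliest deadlines. The next proof uses Graham's chain argument [10] in the way that is customary for EDF on task graphs [7].

LEMMA 1. *If $(x,y)$ is feasible for $CP$, then EDF with processing times $x_j/4$ meets all deadlines.*

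PROOF. Let $C_k$ be the completion time of job $k$, and suppose that $C_j>d:=d_j$. Call a job *urgent* if its deadline is at most $d$. Predecessors of urgent jobs are urgent. Call a time *full* if $m$ urgent jobs are running. At any other time, all available urgent jobs are running.

For an urgent job $k$, build a chain backwards from $k$. While the first job of the chain becomes available later than its release date, prepend its last completed predecessor. Let $r(k)\le r_k$ be the release date of the first job of the resulting chain. Some job of the chain is available at every time in $[r(k),C_k)$. By (2) and (3),

$$\text{the non-full time in }[r(k),C_k)\text{ is at most }\frac{d-r(k)}4. \tag{4}$$

In particular, at least three quarters of $[r(j),d]$ is full. Let $t$ be the smallest real number such that at least half of $[t,d]$ is full, and put $\Delta=d-t>0$.

We claim that every urgent job $k$ running during $(t,d)$ has $r_k>t-\Delta$. This is clear if $r(k)\ge t$. Otherwise, the minimality of $t$ implies that more than half of $[r(k),t]$ is non-full. Then (4) gives $(t-r(k))/2<(t-r(k)+\Delta)/4$, and the claim follows.

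The windows of these jobs therefore lie in an interval shorter than $2\Delta$. By (1), their processing times sum to less than $m\Delta/2$. But they receive at least $m\Delta/2$ units of processing time during $(t,d)$, a contradiction. □

The second ingredient is a packing procedure. A *dyadic interval* has the form $[a2^z,(a+1)2^z)$ with $a,z\in\mathbb Z$. Any two such intervals are disjoint or nested. Put

$$h=\min\{m,\lceil\log_\beta\log n\rceil\},\qquad D=16\beta^h,\qquad \gamma_i=\frac1{\beta^i-1},\qquad \kappa_i=(\beta-1)\gamma_i .$$

Let $F$ be a finite set of dyadic intervals with weights $e_v\ge0$ and total weight $e(F)$. A *packing of $F$ on $i$ tracks* gives every $v\in F$ a subinterval $P_v\subseteq v$ and a track in $\{1,\dots,i\}$, so that subintervals on the same track are disjoint. Its cost is

$$\sum_{v\in F}e_v\left(\frac{|v|}{|P_v|}\right)^{\alpha-1}.$$

For an interval $I$, let $c(I)$ and $e(I)$ be the number and the total weight of the members of $F$ contained in $I$. For $v\in F$, fix a half $v^-$ of $v$ with $c(v^-)\le c(v)/2$.

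Given a power of two $q$, split $v$ into $q$ equal *blocks*, and each block into 8 equal *pieces*. A block $Q$ is *good* if $Q\subseteq v^-$ and $c(Q)\le2c(v)/q$. The half $v^-$ has $q/2$ blocks, and fewer than $q/4$ of them violate the second condition. Hence at least $q/4$ blocks are good.

**Algorithm 1** $\mathrm{PACK}(F,i)$

1. Let $q$ be the power of two with $D|F|^{\kappa_i}\le q<2D|F|^{\kappa_i}$.
2. Consider the intervals $v\in F$ in order of non-increasing length.
   - If $v\subseteq Q_u$ for an already accepted $u$, *postpone* $v$.
   - Otherwise *accept* $v$. Call a piece of $v$ *free* if it misses $P_u$ for every accepted $u$. Among the good blocks of $v$ that contain a free piece, let $Q_v$ minimize $e(Q_v)$. Put a free piece $P_v\subseteq Q_v$ on track $i$.
3. For every inclusion-maximal chosen block that contains postponed intervals, call PACK on those intervals with $i-1$ tracks.

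Postponed intervals may be shrunk much more on later tracks. We can afford this because they have little total weight and fall into small groups.

LEMMA 2. *For $1\le i\le h$, $\mathrm{PACK}(F,i)$ returns a packing on $i$ tracks of cost at most $i\,(16D)^{\alpha-1}|F|^{\gamma_i}e(F)$.*

PROOF. Consider the moment when $v$ is accepted. If an earlier block $Q_u$ meets $v$, then $Q_u\subsetneq v\subsetneq u$. These intervals $u$ are nested, so their blocks have distinct lengths, all powers of two smaller than $|v|$. The blocks thus have total length less than $|v|$, and their pieces $P_u$ have total length less than $|v|/8$.

Each such $P_u$ is a union of pieces of $v$. So fewer than $q/8$ blocks of $v$ have no free piece, and at least $q/8$ good blocks have one. These blocks are disjoint and lie in $v^-$. Therefore Step 2 is well defined, and

$$c(Q_v)\le\frac{2c(v)}q,\qquad e(Q_v)\le\frac8q\,e(v^-). \tag{5}$$

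The calls in Step 3 work inside disjoint blocks, so they do not interfere with each other.

The accepted intervals cost at most
$$(8q)^{\alpha-1}e(F)\le(16D)^{\alpha-1}|F|^{\gamma_i}e(F).$$
If $i=1$, then $\kappa_1=1$ and $q>2|F|$. By (5) the chosen blocks contain no member of $F$. Nothing is postponed, and the lemma holds.

Now let $i>1$, and write $\gamma=\gamma_{i-1}$ and $K=(i-1)(16D)^{\alpha-1}$. By induction and (5), the recursive calls cost at most

$$\sum_{u\text{ accepted}}K\left(\frac{2c(u)}q\right)^{\gamma}\frac8q\,e(u^-)\ \le\ K\left(\frac2q\right)^{\gamma}\frac8q\sum_{v\in F}e_v\sum_{u\in F:\ v\subseteq u^-}c(u)^{\gamma}. \tag{6}$$

For fixed $v$, the intervals $u$ in the inner sum are nested. If $u\subsetneq u'$ are two of them, then $u\subseteq(u')^-$, so $c(u)\le c(u')/2$. The inner sum is therefore at most

$$\frac{|F|^\gamma}{1-2^{-\gamma}}\le\left(1+\frac1{\gamma\ln2}\right)|F|^\gamma\le2\beta^h|F|^\gamma .$$

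Hence (6) is at most

$$K\left(\frac{2|F|}q\right)^{\gamma}\frac Dq\,e(F)\le K\,|F|^{(1-\kappa_i)\gamma-\kappa_i}\,e(F).$$

Since $1-\kappa_i=(\beta^i-\beta)\gamma_i$, we have $(1-\kappa_i)\gamma=\beta\gamma_i$. The last exponent is thus $\gamma_i$. Adding the cost of the accepted intervals completes the induction. □

**The Algorithm.**

We now use the packing to remove preemptions. Passing to aligned intervals is a standard first step (see [6]).

THEOREM 1. *A preemptive schedule of energy $E$ can be converted in polynomial time into a non-preemptive schedule on the same processors, in which no job starts earlier or completes later, and whose energy is*

$$O\!\left(h^\alpha\beta^{(\alpha-1)h}\,n^{1/(\beta^h-1)}\right)\cdot E .$$

PROOF. Let $p_j$ be the processing time of job $j$, and let $I_j$ be the interval from its start to its completion. Let $v(j)$ be a longest dyadic interval in $I_j$, so that $|I_j|<4|v(j)|$. Let $F$ be the set of the intervals $v(j)$, and put $J_v=\{j:v(j)=v\}$. With the weights $e_v=\sum_{j\in J_v}w_j^\alpha/p_j^{\alpha-1}$ we have $e(F)\le E$. Rounding the weights to powers of two for the computation costs only a constant factor.

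Every $I_j$ with $j\in J_v$ lies in the interval of length $7|v|$ concentric with $v$. Hence $\sum_{j\in J_v}p_j\le7m|v|$, and each of these $p_j$ is less than $4|v|$.

Form $h$ disjoint groups of $\lfloor m/h\rfloor\ge m/(2h)$ processors, one group for each track. On one group, list scheduling executes $J_v$ non-preemptively within time $14h|v|+4|v|\le18h|v|$.

Run $\mathrm{PACK}(F,h)$. For each $v$, multiply the speeds in the list schedule of $J_v$ by $18h|v|/|P_v|$, and execute it during $P_v$ on the group of $v$'s track. Each job $j$ stays inside $I_j$, so all windows and precedence constraints are respected. The energy is $(18h)^{\alpha-1}$ times the cost of the packing, and Lemma 2 gives the bound. The running time is polynomial because $q=O(n\log n)$ in every call. □

**Algorithm 2**

1. Compute a feasible solution $(x,y)$ of $CP$ within a constant factor of its optimum.
2. Run EDF with processing times $x_j/4$.
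3. Convert the resulting schedule by Theorem 1.

THEOREM 2. *Algorithm 2 is a deterministic polynomial time algorithm for $\mathrm{DPREC}_S$. Its approximation ratio is $O(n^{1/(\beta^m-1)})$ for every fixed $m$, and $O((\log n)^{\alpha-1}(\log\log n)^\alpha)$ whenever $m\ge\log_\beta\log n$. Both bounds hold against the preemptive optimum.*

PROOF. By Lemma 1, Step 2 produces a feasible preemptive schedule whose energy is within a constant factor of the value of $CP$. Apply Theorem 1. For fixed $m$ and large $n$ we have $h=m$. If $m\ge\log_\beta\log n$, then $\log n\le\beta^h\le\beta\log n$, and so $n^{1/(\beta^h-1)}\le4$. □

## 3. THE PRICE OF NON-PREEMPTION

The *price of non-preemption* is the supremum of the ratio between the non-preemptive and the preemptive optimum, over feasible instances with $m$ processors and at most $n$ jobs. Our lower bounds on it use independent jobs only.

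A *tower* of depth $d$ and density $\theta$ on an interval $I$, with branching numbers $b_1,\dots,b_{d-1}$, is the following instance. The only interval of level 1 is $I$. For $i<d$, each interval of level $i$ is split into $b_i$ equal intervals of level $i+1$. Every interval $I'$ of every level carries one job, with window $I'$ and work $\theta|I'|$. Depth two is essentially the example of [3]. For larger depths we let the branching numbers grow doubly exponentially.

LEMMA 3. *Let $\Lambda_1=\Lambda\ge1$, $\Lambda_{i+1}=2\Lambda_i^\beta$ and $b_i=\lceil4\Lambda_i^{\beta-1}\rceil$. Every non-preemptive schedule of the resulting tower of depth $d$ on $d-1$ processors has energy at least $\Lambda\theta^\alpha|I|$. For fixed $d$, the tower has $O(\Lambda^{\beta^{d-1}-1})$ jobs.*

PROOF. For $d=1$ no such schedule exists. Let $d>1$, and let the job of level 1 run for time $x|I|$. Its energy is at least $x^{1-\alpha}\theta^\alpha|I|$, which suffices if $x\le\Lambda^{1-\beta}$.

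Otherwise $xb_1\ge4$, and its execution interval contains at least $xb_1-2\ge xb_1/2$ intervals of level 2. Each of them carries a tower of depth $d-1$ with parameter $\Lambda_2$, which runs on the other $d-2$ processors. By induction, the energy is at least

$$\frac{xb_1}2\cdot\Lambda_2\,\theta^\alpha\frac{|I|}{b_1}=x\Lambda^\beta\theta^\alpha|I|\ge\Lambda\theta^\alpha|I| .$$

For fixed $d$ we have $b_i=O(\Lambda^{\beta^i-\beta^{i-1}})$. The exponents telescope in the product $b_1\cdots b_{d-1}$, which gives the number of jobs. □

THEOREM 3. *For every fixed $m$, the price of non-preemption is $\Theta(n^{1/(\beta^m-1)})$. For $\log_\beta\log n\le m\le\sqrt n$, it is at least $\Omega((\log n/\log\log n)^{\alpha-1})$ and at most $O((\log n)^{\alpha-1}(\log\log n)^\alpha)$.*

PROOF. The upper bounds are in Theorem 2.

For fixed $m$, take the tower of Lemma 3 with depth $m+1$ and $\theta=|I|=1$. We can choose $\Lambda=\Omega(n^{1/(\beta^m-1)})$ so that it has at most $n$ jobs. Its non-preemptive optimum is at least $\Lambda$. With preemption, one processor at speed $m+1$ suffices: it shares each interval of the last level equally among the $m+1$ jobs whose windows contain it. This uses energy $(m+1)^\alpha$.

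For the second lower bound, take an integer $K\ge2$ and let $[0,1]$ have level 1. For $i\le K$, split each interval of level $i$ into $2K$ equal parts, and give level $i+1$ to the odd-numbered parts. The intervals of level $i$ have total length $2^{1-i}$. Each interval $I$ of level $i\le K$ carries $m$ jobs with window $I$ and work $2^{(i-1)/\alpha}|I|$. Running every job on the even-numbered parts of its window gives a preemptive schedule of energy $2^{\alpha-1}mK$.

In a non-preemptive schedule, let $x_i$ be the average fraction of its window that a job of level $i$ occupies. By convexity, level $i$ uses energy at least $mx_i^{1-\alpha}$. A job that occupies a fraction $x$ of its window covers at least $xK-2$ intervals of the next level.

Pick a uniformly random point in the union of the intervals of level $K+1$. The expected number of jobs of level $i$ running at that point is at least $m(x_i-2/K)$. At most $m$ jobs run at a time, so $\sum_ix_i\le3$. By convexity again, the total energy is at least $mK(K/3)^{\alpha-1}$.

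The ratio is thus at least $(K/6)^{\alpha-1}$. There are at most $mK^K$ jobs, so for $m\le\sqrt n$ we may take $K=\Omega(\log n/\log\log n)$. □

In particular, for fixed $m$, no rounding of $CP$ improves on Algorithm 2 by more than a constant factor when measured against the value of $CP$.

## 4. HARDNESS OF APPROXIMATION

We reduce from a cut problem with many cost functions. The position of a long job will encode the side of a vertex. Precedence constraints will force extra work into a short interval whenever an arc is cut.

**Problem Statement.**

A *cut instance* is a directed multigraph $H$ with a source $s$, a sink $t$ and sets of arcs $A_1,\dots,A_R$, called *resources*. A *cut* is a map $y$ from the vertices to $\{0,1\}$ with $y(s)=1$ and $y(t)=0$. It cuts the arc $(p,q)$ if $y(p)=1$ and $y(q)=0$. The *load* $\lambda_r(y)$ is the number of arcs of $A_r$ that it cuts.

**Reduction's Ingredients.**

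A *label cover instance* has a bipartite graph, a label set for each side, and for each edge $e=(u,v)$ a map $\pi_e$ from the labels of $u$ to those of $v$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(u))=\sigma(v)$.

THEOREM 4. [2, 15] *For $0<\delta\le\frac12$, a 3SAT formula of size $N$ can be transformed into a label cover instance in time $N^{O(\log(1/\delta))}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\delta$ fraction of them.*

The next construction is the cut version of the product that Carlson, Makarychev and Mosenzon [8] use for shortest paths with vector costs; see also [12]. The bound on the maximum load follows their argument. Their moment bounds need an integer exponent, and they leave fractional exponents open. We use a stopped martingale, which works for every $\alpha>1$.

LEMMA 4. *Given a 3SAT formula of size $N$ and an integer $k\ge32$, one can construct a cut instance in time $N^{O(k\log k)}$ with the following properties. If the formula is satisfiable, some cut has all loads equal to 1. Otherwise, every cut $y$ satisfies*

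$$\frac1R\sum_r\lambda_r(y)^\alpha\ge\frac12\left(\frac k{16}\right)^{\alpha-1}\qquad\text{and}\qquad\max_r\lambda_r(y)\ge\frac{k^2}{16}.$$

PROOF. Apply Theorem 4 with $\delta=1/(2k^4)$. Identify the labels of the right side with distinct vectors of $\mathbb F_2^z$, where $z$ is as small as possible.

The graph $H_1$ consists of internally disjoint $s$–$t$ paths, one for each label cover vertex $w$. The path of $w$ has one arc $[w,a]$ for each label $a$ of $w$. For each edge $e=(u,v)$ and each affine function $\varphi:\mathbb F_2^z\to\mathbb F_2$, there is a resource

$$\{[u,a]:\varphi(\pi_e(a))=1\}\ \cup\ \{[v,b]:\varphi(b)=0\}.$$

Let $H_0$ be a single arc, and obtain $H_{i+1}$ by replacing every arc of $H_i$ with a copy of $H_1$. The arcs of $H_i$ correspond to sequences of $i$ arcs of $H_1$. Its resources are the sequences of $i$ resources of $H_1$, with membership defined coordinatewise. We output $H_k$.

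*Satisfiable case.* Let $\sigma$ satisfy all edges. Cut the arc of $H_0$ and extend the cut recursively. In a copy that replaces a cut arc, cut the path of $w$ at $[w,\sigma(w)]$ only. In any other copy, give all vertices the common value of its two ends. Each resource of $H_1$ contains exactly one arc of the form $[w,\sigma(w)]$. So every load in $H_k$ is 1.

*Unsatisfiable case.* Fix a cut $y$ and *select* the arc of $H_0$. For each selected arc of $H_i$, select the first cut arc on every path of the copy that replaces it. Such an arc exists because the replaced arc is cut. In this way every selected arc of $H_i$, for $i<k$, defines a labeling.

Choose resources $r_1,\dots,r_k$ of $H_1$ independently and uniformly. Let $Z_i$ be the number of selected arcs of $H_i$ in the resource $(r_1,\dots,r_i)$. Then $Z_0=1$, $Z_{i+1}\le2Z_i$, and $Z_k$ is at most the load of $(r_1,\dots,r_k)$.

Condition on $r_1,\dots,r_i$. Let $Z_i=c$, and let $\sigma_1,\dots,\sigma_c$ be the labelings defined by these $c$ arcs. Let $r_{i+1}$ be given by $e=(u,v)$ and $\varphi$, and put

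$$n_b=|\{l:\pi_e(\sigma_l(u))=b\}|-|\{l:\sigma_l(v)=b\}| .$$

The $n_b$ sum to zero. Reading the values of $\varphi$ as integers, we get

$$Z_{i+1}-c=\sum_bn_b\left(\varphi(b)-\tfrac12\right).$$

The bits $\varphi(b)$ are uniform and pairwise independent, and $1-\varphi$ is distributed as $\varphi$. Given $e$, this difference is therefore symmetric about zero and has variance $\frac14\sum_bn_b^2$. In particular, $(Z_i)$ is a martingale.

Suppose that $c\le k^2$. For each pair $l,l'$, the equation $\pi_e(\sigma_l(u))=\sigma_{l'}(v)$ holds on at most a $\delta$ fraction of the edges. So on at least half of the edges it holds for no pair. On such an edge $\sum_b|n_b|=2c$, and the variance is at least $c/2$. Hence

$$\mathbb E\left[(Z_{i+1}-Z_i)^2\mid r_1,\dots,r_i\right]\ge Z_i/4\qquad\text{whenever }Z_i\le k^2. \tag{7}$$

By symmetry, if $1\le c\le k^2$, some choice of $r_{i+1}$ gives $Z_{i+1}\ge c+\sqrt{c/2}\ge(\sqrt c+\frac14)^2$. For every $c$, some choice gives $Z_{i+1}\ge c$. Choosing the resources one by one, we reach $Z_k\ge k^2/16$. This proves the bound on the maximum load.

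For the moment bound, put $C=k/16$. Let $\tau$ be the first $i$ with $Z_i\ge C$, or $k$ if there is none. Let $X$ be the indicator of the event $Z_\tau<C$. Since $Z_\tau\le2C$ and $\mathbb E Z_\tau=1$, we have $\mathbb EZ_\tau^2\le2C=k/8$. On the other hand, the orthogonality of martingale increments and (7) give

$$\mathbb EZ_\tau^2\ \ge\ \frac14\sum_{i<k}\mathbb E\left[Z_i\mathbf 1_{\tau>i}\right]\ =\ \frac14\sum_{i<k}\mathbb E\left[Z_\tau\mathbf 1_{\tau>i}\right]\ \ge\ \frac k4\,\mathbb E[Z_\tau X].$$

The last step holds because $X=1$ implies $\tau=k$. Thus $\mathbb E[Z_\tau X]\le\frac12$. By Jensen's inequality,

$$\mathbb EZ_k^\alpha\ \ge\ \mathbb EZ_\tau^\alpha\ \ge\ C^{\alpha-1}\,\mathbb E[Z_\tau(1-X)]\ \ge\ \tfrac12C^{\alpha-1}.\qquad\square$$

**The Reduction.**

Let the instance of Lemma 4 have $\nu$ vertices and $M$ arcs. Put

$$T=2\nu R,\qquad B=mTk^\alpha,\qquad W=2Tk^2,$$

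$$U=2m(\nu W+M),\qquad L=U^{\lceil\beta\rceil},\qquad\theta=U/L .$$

Then $\theta\le1$ and $\theta^\alpha L\le1$. Let $\ell$ be the largest integer power of two such that

$$2\ell\le\frac1{\nu k^2}\qquad\text{and}\qquad\nu^{-\alpha}(2\ell)^{1-\alpha}\ge B. \tag{8}$$

Divide the indices $1,\dots,T$ into $2\nu$ *rounds* of $R$ consecutive indices. Within each round, let $r(i)$ run through all the resources.

The time horizon consists of closed unit intervals $G_0,\dots,G_{T+1}$, called *gates*, with a *corridor* of length $L$ between consecutive gates. Each corridor is divided into $Q=L/\ell$ *cells* of length $\ell$. There are three kinds of jobs.

- **Towers.** Every cell carries a tower of depth $m$ and density $\theta$. The branching numbers are fixed later.

- **Markers.** For every vertex $p$ and $0\le i\le T$, there is a job $a_{p,i}$ of work $1/\nu$. Its window runs from the start of $G_i$ to the end of $G_{i+1}$. As exceptions, $a_{s,i}$ has window $G_{i+1}$ and $a_{t,i}$ has window $G_i$.

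- **Links.** A *link from $p$ to $q$ at index $i$* is a set of $mQ$ jobs of equal work, each of which succeeds $a_{p,i-1}$ and precedes $a_{q,i}$. Their window is the whole horizon. At every index $1\le i\le T$, each arc $(p,q)\in A_{r(i)}$ has a *light* link from $p$ to $q$ of total work $m$. Each vertex $p$ also has a *heavy* link from $p$ to $p$ of total work $mW$.

Jobs trapped between two chains also appear in the reduction of [11], where every job has a prescribed machine. Our processors are identical, and the towers are what keeps the markers out of the corridors.

LEMMA 5. *If some cut has all loads equal to 1, then for any branching numbers there is a feasible schedule with speeds at most 3 and energy at most $4\cdot3^\alpha mT$.*

PROOF. Let $y$ be such a cut. If $y(p)=0$, run $a_{p,i}$ in the last third of $G_i$. If $y(p)=1$, run it in the first third of $G_{i+1}$. Each of these thirds receives work at most 1, which one processor executes at speed 3.

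Consider a link from $p$ to $q$ at index $i$. If $y(p)=0$, place it in the corridor before $G_i$. If $y(p)=y(q)=1$, place it in the corridor after $G_i$. The only remaining link is the light link of the unique cut arc of $A_{r(i)}$. Run it in the middle third of $G_i$ at speed 3, with $Q$ jobs on each processor. All precedence constraints hold.

A corridor receives links from at most two indices, of total work at most $U$. Put $m$ jobs of each link into each cell, so that a cell receives work at most $U/Q=\theta\ell$. Processor 1 runs this work and the tower job of level 1 at speed $2\theta$. For $i\ge2$, processor $i$ runs level $i$ of the tower at speed $\theta$.

Each gate uses energy at most $3^\alpha m$, and each corridor at most $m(2\theta)^\alpha L\le2^\alpha m$. Summing gives the bound. □

Call a feasible schedule *orderly* if

1. every marker runs for time at least $2\ell$;
2. the execution interval of no marker contains a cell;
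3. no heavy link is executed entirely within one gate.

LEMMA 6. *In an orderly schedule, at least $\nu$ rounds have the following property. There is a cut $y$ such that, for every index $i$ of the round, the work done during $G_i$ is at least $m\lambda_{r(i)}(y)$.*

PROOF. The closed execution interval of $a_{p,i}$ meets exactly one of $G_i$ and $G_{i+1}$. Indeed, if it met both, it would contain a corridor. If it met neither, it would lie in a corridor and, being of length at least $2\ell$, contain a cell. Put $y_i(p)=0$ if it meets $G_i$, and $y_i(p)=1$ otherwise. Each $y_i$ is a cut.

Suppose that $y_{i-1}(p)=1$ and $y_i(q)=0$. Then $a_{p,i-1}$ completes no earlier than the start of $G_i$, and $a_{q,i}$ starts no later than the end of $G_i$. So every link from $p$ to $q$ at index $i$ is executed within $G_i$.

Applied to the heavy links, this shows that $y_i(p)$ is non-decreasing in $i$. Hence $y_{i-1}\ne y_i$ for at most $\nu$ indices $i$, and at least $\nu$ rounds contain no such index. In such a round, all the maps $y_{i-1}$ and $y_i$ equal one cut $y$. For each index $i$ of the round, $G_i$ then contains the light links of all the arcs of $A_{r(i)}$ that $y$ cuts. □

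THEOREM 5. *Fix $\alpha>1$ and $m\ge1$. It is NP-hard to approximate $\mathrm{DPREC}_S$ on $m$ processors within any constant factor. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, it has no polynomial time $(\log n)^{\alpha-1-\varepsilon}$-approximation for any $\varepsilon>0$.*

PROOF. Use the branching numbers of Lemma 3 with $\Lambda=2B/(\theta^\alpha\ell)$. As $m$ is fixed, the whole construction has size $N^{O(k\log k)}$.

Every feasible schedule of energy at most $B$ is orderly:

- By (8), a marker shorter than $2\ell$ uses energy more than $B$.
- A marker that covers a cell leaves $m-1$ processors to the tower of that cell. By Lemma 3, this is infeasible or costs at least $2B$.
- A heavy link inside a gate costs at least $mW^\alpha>B$.

The last item uses that, by convexity, doing work $mx$ in unit time on $m$ processors costs at least $mx^\alpha$.

Suppose that the formula is unsatisfiable. By Lemmas 4 and 6, an orderly schedule has energy at least

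$$\nu\cdot mR\cdot\frac12\left(\frac k{16}\right)^{\alpha-1}=\frac{mT}4\left(\frac k{16}\right)^{\alpha-1}.$$

This is less than $B$, so the bound holds for every feasible schedule. If the formula is satisfiable, Lemma 5 gives energy at most $4\cdot3^\alpha mT$. The gap is $\Omega(k^{\alpha-1})$.

A large constant $k$ gives the first claim. For the second, take $k=\lceil(\log N)^c\rceil$. The reduction then runs in quasi-polynomial time, and $\log n\le k^{1+1/c+o(1)}$. For a large constant $c$, the gap exceeds $(\log n)^{\alpha-1-\varepsilon}$. □

The hardness carries over to a standard objective without deadlines. The flow time of a job is its completion time minus its release date.

COROLLARY 1. *On one processor, both claims of Theorem 5 hold for minimizing weighted flow time plus energy, with non-preemptive jobs, precedence constraints, release dates and non-negative weights.*

PROOF. Take the above instance for $m=1$, drop its deadlines, and give its $n$ jobs weight zero. For each job $j$, add a successor with release date $d_j$, work $\eta$ and weight $1/(n^2\eta)$. Choose $\eta$ so that $n\eta\le\ell/2$ and $Bn^2\eta\le\mu/2$, where $\mu=\min_j(w_j^\alpha/B)^{1/(\alpha-1)}$.

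In the satisfiable case, double the speeds of Lemma 5 and move the contents of each gate or cell to its second half. Every $d_j$ is the end of a gate or a cell. So the new jobs can run at speed 1 directly after their release, each with flow time at most $n\eta$. The total cost is $O(mT)$.

Conversely, consider a schedule of cost at most $B$. Every original job $j$ runs for time at least $\mu$ and completes by $d_j+\mu/2$. Running each of them in the first half of its execution interval meets the original deadlines and multiplies the energy by at most $2^{\alpha-1}$. The gap therefore remains $\Omega(k^{\alpha-1})$. □

### 4.1 A Comparison: Fixed Speeds

Let DPREC be the fixed-speed counterpart of our problem. All processors run at one constant speed, and we seek the least speed that admits a feasible non-preemptive schedule.

THEOREM 6. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, DPREC has no polynomial time $(\log n)^{2-\varepsilon}$-approximation for any $\varepsilon>0$, even on instances with $m\ge\log_\beta\log n$.*

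PROOF. Use the same construction with $m=\lceil\log N\rceil$ and $k=\lceil(\log N)^c\rceil$, and let all branching numbers be $\lceil2k^2/\theta\rceil$. Its size is $N^{O(mk\log k)}$. Hence $\log n\le k^{1+2/c+o(1)}$, and $m\ge\log_\beta\log n$ for large $N$. If the formula is satisfiable, speed 3 suffices by Lemma 5.

Every feasible schedule at speed at most $k^2$ is orderly. Condition 1 follows from (8), and condition 3 from $W>k^2$. For condition 2, note that a tower job with window $I$ runs for time at least $\theta|I|/k^2$. Unless it belongs to the last level, it therefore covers an interval of the next level. Descending through the levels, we find in every cell a time at which $m$ tower jobs are running. So no marker covers a cell.

If the formula is unsatisfiable, Lemmas 4 and 6 show that an orderly schedule does work at least $mk^2/16$ in some gate. The speed must then be at least $k^2/16$. The gap is $k^2/48$, which exceeds $(\log n)^{2-\varepsilon}$ for a large constant $c$. □

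The approach of [4] fixes the processing times and then calls a fixed-speed algorithm. If that algorithm needs a speedup of $\rho$, the resulting energy guarantee is $\rho^{\alpha-1}$. By Theorem 6, a black-box algorithm for DPREC with $m\ge\log_\beta\log n$ cannot bring this guarantee below $(\log n)^{(2-\varepsilon)(\alpha-1)}$, unless $\mathrm{NP}\subseteq\mathrm{QP}$. Algorithm 2 achieves $(\log n)^{\alpha-1+o(1)}$ because it may give very large speedups to jobs that carry little energy.

## 5. CONCLUSIONS

With individual time windows, speed scaling under precedence constraints has no constant approximation even on one processor, unless P = NP. Additional processors help quickly. The price of non-preemption is $\Theta(n^{1/(\beta^m-1)})$ for fixed $m$, and $\log_\beta\log n$ processors suffice for a polylogarithmic ratio.

Two gaps remain. For fixed $m$, our hardness bound is polylogarithmic while our ratio is polynomial, and Theorem 3 shows that a better algorithm needs a lower bound that accounts for non-preemption. For $m\ge\log_\beta\log n$, the towers of Lemma 3 become too large for our reduction, and we do not know whether a constant ratio is possible.

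## 6. REFERENCES

[1] A. Antoniadis and C.-C. Huang. Non-preemptive speed scaling. *Journal of Scheduling*, 16(4):385–394, 2013.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[3] E. Bampis, A. Kononov, D. Letsios, G. Lucarelli, and I. Nemparis. From preemptive to non-preemptive speed-scaling scheduling. *Discrete Applied Mathematics*, 181:11–20, 2015.

[4] E. Bampis, D. Letsios, and G. Lucarelli. A note on multiprocessor speed scaling with precedence constraints. In *SPAA*, 2014.

[5] E. Bampis, D. Letsios, and G. Lucarelli. Speed-scaling with no preemptions. arXiv:1407.7654, 2014.

[6] N. Bansal, H.-L. Chan, R. Khandekar, K. Pruhs, B. Schieber, and C. Stein. Non-preemptive min-sum scheduling with resource augmentation. In *FOCS*, 2007.

[7] V. Bonifaci, A. Marchetti-Spaccamela, S. Stiller, and A. Wiese. Feasibility analysis in the sporadic DAG task model. In *ECRTS*, 2013.

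[8] C. Carlson, Y. Makarychev, and R. Mosenzon. Hardness of approximation for shortest path with vector costs. In *SODA*, 2026. arXiv:2510.21058.

[9] V. Cohen-Addad, Z. Li, C. Mathieu, and I. Milis. Energy-efficient algorithms for non-preemptive speed-scaling. arXiv:1402.4111, 2014.

[10] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45(9):1563–1581, 1966.

[11] V. Guruswami, X. Ren, and S. Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590, 2026.

[12] A. Kasperski and P. Zieliński. On the approximability of minmax (regret) network optimization problems. arXiv:0804.0396, 2008.

[13] J. Kulkarni and S. Li. Flow-time optimization for concurrent open-shop and precedence constrained scheduling models. arXiv:1807.02553, 2018.

[14] K. Pruhs, R. van Stee, and P. Uthaisombut. Speed scaling of tasks with precedence constraints. *Theory of Computing Systems*, 43:67–80, 2008.

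[15] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[16] F. F. Yao, A. J. Demers, and S. Shenker. A scheduling model for reduced CPU energy. In *FOCS*, pages 374–382, 1995.
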